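# Translating between the Standard and Injective Semantics of Conjunctive Regular Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of conjunctive regular path queries (UCRPQ) can be evaluated under standard, atom-injective or query-injective semantics. We ask when a UCRPQ written for one semantics can be translated into an equivalent UCRPQ for another, and we settle decidability in all six directions. Translatability from the standard semantics into either injective semantics is ExpSpace-complete, and a translation can be computed whenever one exists. Translatability from query-injective into standard semantics is decidable. The other three directions are undecidable. We also determine which regular path queries, read under standard semantics, have injective translations. A query-injective translation exists exactly for the languages in the tractable class of Bagan, Bonifati and Groz. An atom-injective translation exists for a strictly larger class, described by one forbidden pattern.

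## 1 Introduction

A regular path query (RPQ) $x\xrightarrow{L}y$ selects the pairs of nodes of an edge-labeled graph that are joined by a walk with label in the regular language $L$. Conjunctions of such atoms (CRPQs) and their unions (UCRPQs) form the navigational core of graph query languages. The standard semantics allows arbitrary walks, whereas practical languages often forbid repetitions. Figueira and Romero [8] introduced two ways of forbidding repeated nodes in a CRPQ. Under *atom-injective* semantics, each atom is matched to a simple path or a simple cycle. Under *query-injective* semantics, the whole match is injective.

**Changing semantics.** A given query generally has different answers under the three semantics. A *different* query may nevertheless recover the lost answers. For example, the standard answers to $x\xrightarrow{(aa)^*}y$ are the atom-injective answers to

$$x\xrightarrow{(aa)^*}y\ \ \lor\ \ \exists z\,\big(x\xrightarrow{a^*}z\land z\xrightarrow{a(aa)^*}z\land z\xrightarrow{a^*}y\big).$$

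Indeed, erasing simple cycles from an even walk either leaves an even simple path or uncovers an odd cycle, and an odd cycle can always correct the parity. We will see that this query has no query-injective translation, and that $x\xrightarrow{(ab)^*}y$ has no translation of either kind. Which queries can be translated, and can we recognize them?

To our knowledge this question has not been studied, although special cases are implicit in earlier work. It is folklore that a conjunctive query is the union of its injectively evaluated quotients. RPQs with subword-closed languages need no rewriting at all, as in the work of Mendelzon and Wood [11]. Amarilli, Groz and Wein [1] decompose edge-minimum walks of prescribed length modulo $q$ into boundedly many segments, and the parity argument above appears in their overview. Marsault and Meyer [9] compare RPQ semantics through the walks they return. Within the standard semantics, rewritability has been studied for targets without recursion [3] or of bounded tree-width [7].

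**Contribution.** Figure 1 summarizes the results. Inputs and translations are finite unions of CRPQs throughout.

| from ↓ into → | standard | atom-injective | query-injective |
|---|---|---|---|
| **standard** | – | ExpSpace-c (4.6) | ExpSpace-c (4.6) |
| **atom-injective** | undecidable (6.2) | – | undecidable (6.2) |
| **query-injective** | decidable (6.1) | undecidable (6.2) | – |

*Figure 1. The translation problem. Parentheses refer to statements in this paper.*

The first row is the main result. Its atom-injective entry may be unexpected, since containment is undecidable under that semantics [8], as is every other entry of the table that involves it. We show that translatability is equivalent to a condition on graphs that repeat one fragment many times. The difficulty is to pass from these periodic graphs to arbitrary databases, in which the cycles of a walk can nest and overlap.

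For RPQs the conditions become properties of the language (Theorem 5.1). Assuming P ≠ NP, the standard RPQ with language $L$ has a query-injective translation if and only if the *simple-path* problem for $L$ is in polynomial time. It has an atom-injective translation if and only if $L$ avoids a pattern modeled on $(ab)^*$.

**Organization.** Section 2 fixes notation and Section 3 defines the problem. Section 4 treats translations from the standard semantics, and Section 5 specializes them to RPQs. Section 6 treats translations from the injective semantics. Section 7 lists open questions.

## 2 Preliminaries

**Graphs and queries.** Graphs are finite, non-empty, directed and edge-labeled. We allow parallel edges with the same label, which none of the semantics can detect. A *simple path* is a walk without repeated nodes. A *simple cycle* is a non-empty closed walk with no other repetition. A graph carries a tuple of *distinguished nodes*, the candidate answer, which homomorphisms and subgraphs must preserve.

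A CRPQ is a conjunction of atoms $x\xrightarrow{L}y$, with $L$ given by an NFA, together with a tuple of free variables. Free variables may repeat, and variables need not occur in atoms. A UCRPQ $Q$ is a finite union of CRPQs of the same arity. Its size $|Q|$ bounds its arity and its total numbers of variables, atoms and states.

### 2.1 The three semantics

An *expansion* of $Q$ is obtained from a disjunct by replacing each atom with a fresh path that spells a word of its language. If the word is empty, the two ends are identified. The free variables become the distinguished nodes. Following [8, §2], a graph $G$ satisfies

- $Q^{\mathrm{st}}$ if some expansion has a homomorphism to $G$;
- $Q^{\text{a-inj}}$ if some such homomorphism is injective on the nodes of each atom's path;
- $Q^{\text{q-inj}}$ if some such homomorphism is injective.

Every expansion of $Q$ satisfies $Q$ under all three semantics. Until Section 6, *model* means a graph satisfying $Q^{\mathrm{st}}$. Models are closed under homomorphisms.

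### 2.2 Types

We use a routine form of the composition method, close to the automata of [5]. Fix $Q$, and let $S$ be the disjoint union of the state sets of its NFAs.

Consider a graph in which some nodes are named by *terminals*. A partial map $\mu$ from variables of $Q$ to nodes names further nodes. The *profile* of $\mu$ records its domain, which names denote the same node, and the following relation. For names $x,y$ and states $p,q\in S$, it relates $(x,p)$ to $(y,q)$ if some walk from $x$ to $y$, possibly empty, carries a run from $p$ to $q$. The *type* of the graph is the set of all its profiles. Distinguished nodes count as terminals.

**Lemma 2.1.** *The type of a graph determines whether it is a model. If a graph is built by disjoint union and by identifying, renaming or forgetting terminals, its type is determined by the types of the parts. With $O(|Q|)$ terminals, types have exponential size and these computations take exponential time.*

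*Proof.* Whether $\mu$ matches a disjunct can be read from its profile. For disjoint union, combine profiles with disjoint domains. To forget a terminal, restrict the profiles. To identify terminals $s,t$, add $s=t$, relate $(s,p)$ and $(t,p)$ in both directions for all $p$, and close transitively. This is correct because partial maps into the quotient lift to the original graph, and walks split at their visits to the merged node. Each profile has polynomial size. ∎

A *fragment* is a graph with no distinguished nodes and two terminals, its source and target, which may coincide. The product $XY$ glues the target of $X$ to the source of $Y$. We identify a word with the path spelling it. For a non-empty word $v$, the *loop* $v^\circ$ is that path with its ends identified. A *context* $C$ is a graph with two terminals besides its distinguished nodes, and $C[X]$ is obtained by gluing $X$ to them.

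The types of fragments form a finite monoid $M$. Fix a computable, doubly exponential bound $N\ge\max(|M|,3)$, and put $\omega=N!$. Then

$$\tau^{i+\omega}=\tau^{i}\qquad\text{for all }\tau\in M\text{ and }i\ge\omega-1.\tag{1}$$

The *rank* of $\tau$ is $|M\tau M|\in\{1,\dots,N\}$. The rank of a product is at most the rank of each factor. We need the classical fact that

$$\operatorname{rank}(\tau^2)=\operatorname{rank}(\tau)\ \Longrightarrow\ \tau^{\omega+1}=\tau.\tag{2}$$

To see it, write $\tau=\alpha\tau^2\beta$. Iteration gives $\tau=(\alpha\tau)^\omega\tau\beta^\omega$, so $\tau=(\alpha\tau)^\omega\tau=\gamma\tau^2$ for some $\gamma$. Hence $\tau=\gamma^\omega\tau^{\omega+1}$, and multiplying on the right by $\tau^\omega$ leaves this unchanged.

## 3 The translation problem

For semantics $s$ and $t$, we call $Q^s$ *$t$-definable* if there is a UCRPQ $U$ such that $U^t$ and $Q^s$ hold in the same graphs.

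> **Problem:** Translation from $s$ into $t$.
> **Given:** A UCRPQ $Q$.
> **Question:** Is $Q^s$ $t$-definable?

### 3.1 Characterizing definability

A *$k$-frame* is obtained from a directed multigraph with at most $k$ nodes and at most $k$ edges by replacing each edge with a non-empty labeled path. The original nodes are its *anchors*, and the paths are its *threads*. Distinguished nodes and terminals must be anchors.

**Lemma 3.1.** *$Q^{\mathrm{st}}$ is a-inj-definable iff there is $k$ such that every model receives a homomorphism from a $k$-frame that is itself a model, with each thread mapped to a simple path or a simple cycle. The same holds for q-inj-definability, with injective homomorphisms. In both cases a translation is computable from $Q$ and $k$.*

*Proof.* If $U$ is a translation, its expansions are models and are $|U|$-frames. The homomorphisms are those given by the semantics of $U$.

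Conversely, consider the multigraphs with at most $k$ nodes and edges, with the type of a non-empty word assigned to each edge. By Lemma 2.1, this information determines whether the corresponding frames are models. For each choice where they are, form the CRPQ whose atom for an edge of type $\tau$ has the regular language of non-empty words of type $\tau$. Let $U$ be the union of these CRPQs.

All expansions of $U$ are models, so $U$ holds only in models. It holds in every model by hypothesis. In the atom-injective case, first identify anchors that have the same image. The frame remains a model, and the homomorphism becomes injective on each thread. ∎

In particular, if $Q^{\mathrm{st}}$ is q-inj-definable, then it is a-inj-definable.

## 4 From standard to injective semantics

Both characterizations concern the middle of a periodic model $C[X^{2\omega}]$.

### 4.1 Atom-injective translations

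A *looped word* is a product of letters and loops. A *looped context* is obtained from a disjunct of $Q$ by replacing one atom with a hole between two looped words, and every other atom with a looped word.

**Theorem 4.1.** *The following are equivalent.*

1. *$Q^{\mathrm{st}}$ is a-inj-definable.*
2. *For every context $C$ and every fragment $X=Yv^\circ$, if $C[X^{2\omega}]$ is a model, then so is $C[X^{\omega-1}\,Y\,X^{\omega}]$.*
3. *Condition 2 holds whenever $C$ is a looped context and $Y$ is a looped word.*

*When they hold, the bound $k$ of Lemma 3.1 is computable from $Q$.*

*Proof.* **1 ⇒ 2.** Take $k$ from Lemma 3.1 and put $n=2k+2$. By (1), $C[X^{n\omega}]$ is a model, so a $k$-frame maps to it as in the lemma.

Each copy of $v^\circ$ meets the rest of the graph only at its base. A simple path that uses an edge of this copy therefore starts or ends at a node of the copy other than the base. A simple cycle that uses such an edge is the copy itself. Thus the $k$ anchors and $k$ threads use at most $2k$ copies.

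For some $1\le i\le n-1$, the loop that ends the $i\omega$-th copy of $X$ is unused. Deleting it leaves the model $C[X^{i\omega-1}YX^{(n-i)\omega}]$, and (1) gives the conclusion.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** Let $G$ be a model, and fix a match of a disjunct. We simplify the walks of its atoms one at a time.

A *looped walk* is a walk of $G$ in which some non-overlapping factors that are simple cycles have been *marked*. Its *items* are its marked cycles and its unmarked edges. Its label is the looped word in which each marked cycle is a loop. Its type and rank are those of its label.

Let $C$ be the context in which the current atom is a hole and the other atoms are replaced by the labels of their current looped walks. A looped walk between the endpoints of the current atom is *good* if inserting its label in $C$ gives a model. The current walk is good: this holds initially, and it is preserved when we replace one walk by a good one and move to the next atom.

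A *piece* is a single item or a simple path of unmarked edges. The *cost* of a looped walk is the least number of pieces into which it can be cut. It suffices to find a good looped walk of cost at most some $K_0$ computable from $Q$. Once all atoms have been treated, the pieces are the threads of a frame as in Lemma 3.1, with $k=|Q|(K_0+1)$.

A *detour* is a marked cycle, or a factor of unmarked edges that forms a simple cycle. We use three observations.

- A looped walk without detours has cost at most 1.
- Deleting a detour does not increase the cost. The detour is either a whole piece or contained in no piece, so each piece loses at most a prefix or a suffix.
- Marking a detour increases the cost by at most 1, for the same reason. It also preserves goodness, because the new label is a homomorphic image of the old one.

By Ramsey's theorem, there is a computable $R$ such that every coloring of the pairs of an $R$-set with $N^2$ colors has a monochromatic subset of size $2\omega+1$.

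**Claim 4.2.** *Let $\sigma=m_0g_1m_1\cdots g_tm_t$ be a factor of a good looped walk. Suppose every $m_i$ has rank at most $d$, and at least $R$ of the $g_i$ contain a detour. Then one of the following can be done while keeping the walk good:*

*(a) delete one or more detours from the $g_i$;*

*(b) replace $\sigma$ by a looped walk of rank less than $d$ and cost at most $\operatorname{cost}(\sigma)+8\omega$.*

*Proof.* Choose one detour in each of $R$ different $g_i$. Color a pair of detours by the type of the later one and the type of the factor strictly between them. We obtain detours $v_0,\dots,v_{2\omega}$, in this order, whose pairs all have the same color $(\nu,\tau)$.

Let $y_i$ be the factor between $v_{i-1}$ and $v_i$. Each $y_i$ has type $\tau$, and so does each $y_1v_1\cdots v_{j-1}y_j$. In particular $\tau\nu\tau=\tau$. Since $y_1$ contains some $m_i$, the rank of $\tau$ is at most $d$.

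*Case 1: $\operatorname{rank}(\tau^2)=\operatorname{rank}(\tau)$.* Delete $v_1,\dots,v_\omega$. This replaces a factor of type $\tau$ by one of type $\tau^{\omega+1}$. These types are equal by (2), so we have (a).

*Case 2: $\operatorname{rank}(\tau^2)<\operatorname{rank}(\tau)$.* Mark those of $v_1,\dots,v_{2\omega}$ that are unmarked. The factor $y_1v_1\cdots y_{2\omega}v_{2\omega}$ now has the type of $(Yv^\circ)^{2\omega}$, where $Y$ is the label of $y_1$ and $v$ is the word along $v_1$. The rest of the walk, together with $C$, forms a looped context. By condition 3, the walk remains good after deleting $v_\omega$. The modified $\sigma$ contains $y_\omega y_{\omega+1}$, of type $\tau^2$, so its rank is less than $d$. Its cost has grown by at most $2\omega$, so we have (b). ∎

We now apply this step along the entire walk, one rank at a time. Such descents through the ideals of a monoid are familiar from proofs of the factorization forest theorem [12]. Put

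$$K_N=1,\qquad K_{d-1}=(4R+2)(K_d+2)+8\omega.$$

**Claim 4.3.** *For each $d\in\{0,\dots,N\}$ there is a good looped walk $b_1\cdots b_n\rho$, with $n\ge0$, in which each block $b_i$ has rank at most $d$, and each of $b_1,\dots,b_n,\rho$ has cost at most $K_d$.*

*Proof.* For $d=N$, take the items of the current walk as blocks, with $\rho$ empty.

To pass from $d$ to $d-1$, read the old blocks from left to right. At every moment the walk consists of finished new blocks, a *window*, the unread old blocks, and $\rho$. The window is empty or has the form $m_0g_1m_1\cdots g_tm_t$ with $t\le2R$. Each $m_i$ is an unmodified old block, and each *gap* $g_i$ has cost at most $K_d+2$. Apply the following rules for as long as possible.

1. If the window is empty or $t<2R$, append the next unread block to it as a new $m_i$. The new gap, if any, is empty.
2. If $t=2R$ and two consecutive gaps $g_i,g_{i+1}$ have no detour, regard $g_im_ig_{i+1}$ as one gap. Its cost is at most $K_d+2$.
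3. If $t=2R$ and rule 2 does not apply, at least $R$ gaps have a detour. Apply Claim 4.2. Outcome (a) preserves the invariant. In outcome (b), the replacement has rank at most $d-1$ and cost at most $K_{d-1}$. Make it a finished block and empty the window.

Each rule lexicographically decreases the triple consisting of the number of unread blocks, the number of $m_i$ in the window, and the number of items in the window. The process therefore stops, and then no unread block remains. The final window followed by $\rho$ has cost at most $K_{d-1}$ and is the new remainder. ∎

No block has rank 0. For $d=0$, Claim 4.3 thus gives a good looped walk of cost at most $K_0$, which proves the theorem. ∎

### 4.2 Query-injective translations

If $X$ has distinct terminals, the *middle node* of $C[X^{2\omega}]$ is the node shared by the $\omega$-th and $(\omega+1)$-th copies of $X$. To *thin* a node is to delete some of its incident edges so that at most one incoming and one outgoing edge remain.

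**Theorem 4.4.** *The following are equivalent.*

1. *$Q^{\mathrm{st}}$ is q-inj-definable.*
2. *In every model $C[X^{2\omega}]$, where $X$ has distinct terminals, the middle node can be thinned so that the result is a model.*
3. *Condition 2 holds whenever $C$ and $X$ are $(2|Q|+2)$-frames.*

*When they hold, the bound $k$ of Lemma 3.1 is computable from $Q$.*

*Proof.* **1 ⇒ 2.** Take $k$ from Lemma 3.1 and put $n=k+2$. Some $k$-frame that is a model embeds in $C[X^{n\omega}]$. For some $1\le i\le n-1$, the node after the $i\omega$-th copy of $X$ is not the image of an anchor. Deleting its unused edges thins it and leaves a model

$$C[X^{i\omega-1}X'X''X^{(n-i)\omega-1}],$$

where $X'$ and $X''$ are the two affected copies. By (1), both exponents can be replaced by $\omega-1$.

**2 ⇒ 3** is immediate.

**3 ⇒ 1.** We show that every subgraph-minimal model $G$ is a frame of computably bounded size.

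Choose a match in which no accepting run repeats a (node, state) pair, and let $h:E\to G$ be the corresponding map from an expansion. By minimality, $h$ is onto on nodes and edges. Every node of $G$ has out-degree at most $|Q|$. A node that is not the image of a variable has at most $|Q|$ preimages, all internal to paths of $E$. Call such a node *branching* if its in-degree or out-degree is at least 2. Then $G$ is a frame whose anchors are the images of variables and the branching nodes. It suffices to bound the number of branching nodes.

The *fine type* of a non-empty word records whether it has length 1, and the types of the four fragments obtained by deleting its first edge, its last edge, both, or neither. Order the branching nodes arbitrarily. Color a pair $u<u'$ by listing, for each atom, the sequence of visits to $u$ and $u'$ along its path, with the fine types of the words between consecutive visits. The number of colors is computably bounded. If the number of branching nodes exceeds the corresponding Ramsey number, there is a monochromatic set $u_0<\dots<u_{2\omega}$. We derive a contradiction.

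Order the internal nodes of $E$ atom by atom, and along each path. All $u_i$ have the same number $r$ of preimages. Let $p_a(i)$ be the $a$-th preimage of $u_i$. Its atom depends only on $a$. For $i\ne j$, the relative order of $p_a(i)$ and $p_b(j)$ depends only on $a$, $b$ and whether $i<j$. Each $p_a$ is therefore monotone, and for $a<b$ one of the following holds:

- all values of $p_a$ precede all values of $p_b$;
- $p_a(0)<p_b(0)<p_a(1)<p_b(1)<\cdots$;
- $p_a(2\omega)<p_b(2\omega)<p_a(2\omega-1)<p_b(2\omega-1)<\cdots$.

In the last two cases, call $a$ and $b$ *interleaved*. If $a<b<c$ and both consecutive pairs are interleaved, then so are $a$ and $c$. For instance, in the increasing case $p_c(0)<p_b(1)<p_a(2)$.

Cut $1,\dots,r$ between consecutive indices that are not interleaved. This divides the visits to the $u_i$ into consecutive *sweeps*. Each sweep lies in one atom. It visits $u_0$ some number of times, then $u_1$ the same number of times, and so on up to $u_{2\omega}$, or it does this in reverse order.

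Obtain $H$ from $E$ by identifying the preimages of $u_i$, for each $i$. Then $H$ is a model, it maps to $G$, and

$$H=C[X_1\cdots X_{2\omega}].$$

Here $X_i$ contains, from every sweep, the subpath between the visits to $u_{i-1}$ and those to $u_i$, and the subpaths between consecutive visits to $u_{i-1}$. It has two anchors and $r$ threads. The remainder $C$ has at most $|Q|+2$ anchors and $|Q|+r$ threads.

By the coloring, all $X_i$ have the same underlying multigraph, and corresponding threads have the same fine type. Hence $C[X_1^{2\omega}]$ is a model, and condition 3 thins its middle node. Delete the corresponding first and last edges of threads in $X_\omega$ and $X_{\omega+1}$. By equality of fine types, this turns $H$ into a model in which the only preimage of $u_\omega$ is thinned. Its image in $G$ is a model that omits an edge at the branching node $u_\omega$, contradicting minimality. ∎

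**Example 4.5.** The query $Q(x,y)=x\xrightarrow{a^*}y\land y\xrightarrow{a^*}x$ has no query-injective translation, although each of its atoms has one. Let $X$ consist of two opposite $a$-edges, and let $C$ consist of the nodes $x$ and $y$ only. All four edges at the middle node are needed.

### 4.3 Complexity

**Theorem 4.6.** *For UCRPQs, translation from standard into atom-injective semantics and translation from standard into query-injective semantics are both ExpSpace-complete. Hardness holds when the input is a single Boolean CRPQ. A translation can be computed whenever one exists.*

*Proof.* Computability follows from Lemma 3.1 and the bounds in Theorems 4.1 and 4.4.

**Upper bounds.** We guess a violation of the relevant condition 3, storing only types. The type of a looped word is guessed item by item, with a second register for the loop being read. Fine types are guessed letter by letter. The contexts and fragments in condition 3 are assembled from polynomially many such parts, so Lemma 2.1 applies, and all possible thinnings can be tried.

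We never write down $\omega$. Instead we use $\tau^{\omega-1}=\tau^j$ for any $j\ge N$ congruent to $-1$ modulo the period of $\tau$. The period and this power are computed with counters up to $2N$, which have exponentially many bits. Savitch's theorem gives membership in ExpSpace.

**Lower bounds.** It is ExpSpace-hard to decide whether a Boolean CRPQ $P$ is *bounded*, that is, equivalent under standard semantics to a finite union of conjunctive queries [3, Theorem 11]. Obtain $Q$ from $P$ by substituting $a\#$ for each letter $a$, where $\#$ is fresh.

A graph satisfies $Q^{\mathrm{st}}$ iff the graph on the same nodes with an $a$-edge for each $a\#$-walk satisfies $P^{\mathrm{st}}$. So if $P$ is bounded, the minimal models of $Q$ have bounded size, and $Q^{\mathrm{st}}$ has both translations by Lemma 3.1.

Conversely, suppose $Q^{\mathrm{st}}$ has either translation. Then it has an atom-injective one, with some bound $k$. Given a graph $G$ satisfying $P^{\mathrm{st}}$, add a $\#$-self-loop at every node to obtain a model of $Q$. A simple path or cycle uses at most one self-loop, so $Q$ still has a match when only $k$ suitable $\#$-loops are kept. Every other edge of this match enters a node with a kept loop. Thus $P$ has a match in $G$ on at most $k+|P|$ nodes. It has finitely many minimal models and is therefore bounded. ∎

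## 5 Translating RPQs

Let $Q_L(x,x')=x\xrightarrow{L}x'$. Bagan, Bonifati and Groz [2] define the class $\mathsf{trC}$, also written $\mathsf{C}_{\mathrm{tract}}$, of regular languages $L$ for which there is $i\ge1$ such that

$$p\,w_1^i\,m\,w_2^i\,q\in L\ \Longrightarrow\ p\,w_1^iw_2^i\,q\in L$$

for all words $p,m,q$ and all non-empty words $w_1,w_2$. They prove that deciding whether two given nodes are joined by a simple $L$-path is in NL if $L\in\mathsf{trC}$, and NP-complete otherwise.

**Theorem 5.1.** *Let $L$ be a regular language.*

1. *$Q_L^{\mathrm{st}}$ is q-inj-definable iff $L\in\mathsf{trC}$.*
2. *$Q_L^{\mathrm{st}}$ is a-inj-definable iff, for all words $p,y,v,q$,*

$$p\,(yv)^*q\subseteq L\ \Longrightarrow\ L\cap p\,\{y,v\}^*\,yy\,\{y,v\}^*q\neq\emptyset.\tag{3}$$

*Proof.* Membership of a word in $L$ depends only on its type.

**Item 1, ⇒.** Put $e=w_1^\omega$ and $f=w_2^\omega$, whose types are idempotent. Suppose $pemfq\in L$, with $m$ non-empty. Let $X$ consist of an $e$-path from source to target and an $f$-path back. Let $C$ consist of a $pe$-path from $x$ to the source, an $fq$-path from the source to $x'$, and an $m$-cycle at the target. Then $C[X^{2\omega}]$ is a model.

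A walk from $x$ to $x'$ that uses the $m$-cycle enters the middle node from both sides. By Theorem 4.4, some $L$-walk avoids that cycle. Hence $pewfq\in L$ for some $w\in\{e,f\}^*$.

Taking $w_2=w_1$ shows that $pemeq\in L$ implies $peq\in L$, for all $p,m,q$. In general, $ewf$ has the type of $(ef)^j$ for some $j\ge1$. If $j\ge2$, apply the special case to $p\,e\,[f(ef)^{j-2}]\,e\,fq$. In either case $pefq\in L$, so $L\in\mathsf{trC}$ with $i=\omega$.

**Item 1, ⇐.** Take a shortest $L$-walk between the distinguished nodes, and order its repeated nodes by first visit. Color a pair of them by the type of the factor between their first visits, the type of the factor between their second visits, and the order of their second visits.

Suppose $u_0<u_1<u_2$ is monochromatic. Both types in its color are then idempotent. The first visit to $u_1$ is thus preceded by a non-empty word $w_1$ of idempotent type. Its second visit lies between those of $u_0$ and $u_2$, so it is followed by such a word $w_2$. The label of the walk is $pw_1mw_2q$, where $m$ labels the closed walk between these two visits. Since $L\in\mathsf{trC}$, deleting this closed walk leaves a shorter $L$-walk, a contradiction.

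By Ramsey's theorem, boundedly many nodes repeat. Each is visited at most $|Q_L|$ times, so the edges of the walk form a frame of bounded size, and Lemma 3.1 applies.

**Item 2, ⇒.** If $y$ or $v$ is empty, (3) is trivial. Otherwise apply Theorem 4.1 to $X=yv^\circ$, placed between a $p$-path and a $q$-path. Once the middle loop is deleted, every walk from $x$ to $x'$ has its label in $p\{y,v\}^*yy\{y,v\}^*q$.

**Item 2, ⇐.** We repeat the proof of 3 ⇒ 1 in Theorem 4.1 without ever marking a cycle, so that a walk is good iff its label is in $L$. Only Case 2 of Claim 4.2 changes.

Let $y,v$ be the labels of $y_1,v_1$. Let $\alpha,\beta$ be the labels of the parts of the walk before $y_1$ and after $v_{2\omega}$. Since $\tau\nu\tau=\tau$, the type of $yv$ is idempotent, and $\alpha yv(yv)^*\beta\subseteq L$. By (3), we have $\alpha z\beta\in L$ for some

$$z=yv\,w\,yy\,w'\qquad\text{with }w,w'\in\{y,v\}^*.$$

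Cutting between prefixes of equal type, we may assume that $w$ and $w'$ each have at most $N$ factors. Then $z$ has at most $2N+3\le2\omega$ factors $y$. Prepending copies of $yv$ preserves its type and brings it to the form $yv^{e_1}\cdots yv^{e_{2\omega}}$, with $\sum e_i\le4\omega$ and $e_j=0$ for some $j<2\omega$.

Now traverse each $v_i$ exactly $e_i$ times. The walk is good, and the modified $\sigma$ contains $y_jy_{j+1}$, of rank less than $d$. A simple cycle has cost at most 2, so the cost grows by at most $8\omega$. This is outcome (b). ∎

**Example 5.2.** Every language recognized by a finite group satisfies (3): if the group has order $n$, then $pq\in L$ implies $py^{2n}q\in L$. The language $a^*ba^*$ also satisfies (3), since the premise forces $y,v\in a^*$. Neither $(aa)^*$ nor $a^*ba^*$ is in $\mathsf{trC}$, so these have atom-injective translations but no query-injective ones. The language $(ab)^*$ violates (3) with $y=a$, $v=b$ and $p,q$ empty, so it has neither.

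## 6 From the injective semantics

For any semantics $s$, the query $Q^s$ is st-definable iff it is closed under homomorphisms. Closure is clearly necessary. It is sufficient because all expansions satisfy $Q^s$, so closure gives $Q^s=Q^{\mathrm{st}}$.

**Proposition 6.1.** *For UCRPQs, translation from query-injective into standard semantics is decidable.*

*Proof.* As in [4], factor a homomorphism into identifications of two nodes, followed by an embedding. Embeddings preserve $Q^{\text{q-inj}}$, so we need only test preservation under one identification. It is enough to test this on expansions. Indeed, if an expansion $E$ embeds in $G$, then after two nodes of $G$ are identified, either $E$ or $E$ with two nodes identified embeds in the result.

Expansions have tree-width at most $|Q|+2$. The statement "if $Q^{\text{q-inj}}$ holds, then it holds after identifying any two nodes" is expressible in monadic second-order logic with edge quantification, by guessing paths and runs. Its validity on graphs of that tree-width is decidable [6]. ∎

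**Theorem 6.2.** *For Boolean UCRPQs, translation is undecidable from atom-injective into standard semantics, from atom-injective into query-injective semantics, and from query-injective into atom-injective semantics.*

*Proof.* We reduce from the Post Correspondence Problem (PCP). The idea of forcing identifications by forbidding short open paths comes from the containment proof in [8]. We need a version with two cycles in which *any* intersection forces a solution.

Let $(u_i,v_i)_{1\le i\le\ell}$ be pairs of non-empty words over $\Sigma$. Take fresh letters $\sharp,\bullet$ and put

$$u_0=v_0=\sharp,\qquad A=\Sigma\cup\{\sharp,\bullet\},\qquad B=\{b_i,c_i:0\le i\le\ell\}.$$

Let $W(b_i)$ be $u_i$ with $\bullet$ inserted before each letter. Let $W(c_i)$ be $v_i$ with $\bullet$ inserted after each letter. An *error* is a walk of one of the following kinds.

- **(E1)** Its label is in $B^2$, and is neither some $b_ic_i$ nor some $c_ib_j$ with $(i,j)\ne(0,0)$.
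- **(E2)** Its label is $w\gamma\gamma'$, with $\gamma,\gamma'\in B$ and $w\in A^{|W(\gamma)|}$, and either the walk is not closed or $w$ is not the reverse of $W(\gamma)$.
- **(E3)** Its label is in $Ab_0\cup b_0A$, and it is not closed.

There are finitely many graphs that consist of exactly the edges of an error. Let $F_q$ be their union, read as conjunctive queries. Then $F_q^{\text{q-inj}}$ says that there is an error.

Obtain $F_a$ by adding, for each non-closed error, an atom from its first to its last node. This atom accepts all non-empty words no longer than the error. Under atom-injective semantics it forces these two nodes to remain distinct, and it is satisfied whenever they are. Hence $F_a^{\text{a-inj}}$ also says that there is an error.

**Claim 6.3.** *If an error-free graph has closed walks with labels in $A^+$ and in $b_0B^*$ that share a node, then the PCP instance is solvable.*

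*Proof.* Let $D$ be the node set of the first walk. For $z\in D$, choose an incoming $A$-edge with source $f(z)\in D$ and label $\lambda(z)$. Let $\Lambda(z)$ be the infinite word $\lambda(z)\lambda(f(z))\lambda(f^2(z))\cdots$.

Repeat the second walk forever, with nodes $z_0,z_1,\dots$ and labels $\gamma_0,\gamma_1,\dots$. By (E1), its length is even and these labels are $b_{j_0}c_{j_0}b_{j_1}c_{j_1}\cdots$. Here $j_0=0$, the index 0 recurs, and no two consecutive indices are 0. By (E2), if $z_i\in D$, then

$$z_{i+2}=f^{|W(\gamma_i)|}(z_i)\in D\qquad\text{and}\qquad\Lambda(z_i)=W(\gamma_i)\Lambda(z_{i+2}).$$

By periodicity, $z_0$ or $z_1$ is in $D$. If $z_1\in D$, then (E3) forces its successor on the first walk to be $z_0$. So $z_0\in D$ in either case, and (E3) gives $z_1=f(z_0)$. Therefore

$$W(b_{j_0})W(b_{j_1})\cdots=\Lambda(z_0)=\bullet\,\Lambda(z_1)=\bullet\,W(c_{j_0})W(c_{j_1})\cdots.$$

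Erase all $\bullet$ and compare the parts between the first two occurrences of $\sharp$. This gives a solution. ∎

**Claim 6.4.** *If the instance is solvable, then for every $n$ there is an error-free graph $G_n$ consisting of two simple cycles, with labels in $A^+$ and in $b_0B^*$. The second has at least $n$ nodes, all lying on the first.*

*Proof.* Repeating a solution, obtain one with indices $j_1,\dots,j_k$ and $k\ge n$. Put $j_0=0$ and $t_0\cdots t_{m-1}=W(b_{j_0})\cdots W(b_{j_k})$. Since this is a solution, $t_1\cdots t_{m-1}t_0=W(c_{j_0})\cdots W(c_{j_k})$.

The nodes are the integers modulo $m$, with edges $p+1\xrightarrow{t_p}p$. Put

$$\alpha_h=\sum_{i<h}|W(b_{j_i})|,\qquad\beta_h=1+\sum_{i<h}|W(c_{j_i})|,$$

and add $\alpha_h\xrightarrow{b_{j_h}}\beta_h\xrightarrow{c_{j_h}}\alpha_{h+1}$ for $0\le h\le k$. In this range the $\alpha_h$ are distinct and even, and the $\beta_h$ are distinct and odd. As $\alpha_{k+1}=m$, the new edges form a simple cycle.

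There is no error (E1). The two factorizations of the word $t$ exclude (E2). The only $b_0$-edge is $0\to1$, and the only $A$-edge entering 0 or leaving 1 is $1\to0$, which excludes (E3). ∎

Consider the Boolean queries

$$P_1=x\xrightarrow{A^+}x\land x\xrightarrow{b_0B^*}x,\qquad P_2=x\xrightarrow{A^+}x\land y\xrightarrow{b_0B^*}y.$$

In each direction we give a query that is translatable iff the instance is unsolvable.

**Atom-injective into standard.** Take $Q=P_1\land F_a$, with disjoint variables, distributing the conjunction over the union. Note that $P_1^{\text{a-inj}}=P_1^{\mathrm{st}}$, because a non-empty closed walk shortens to a simple cycle with the same first edge.

If there is no solution, Claim 6.3 gives $Q^{\text{a-inj}}=P_1^{\mathrm{st}}$. Otherwise, take copies of the two cycles of $G_1$ that share only node 0. This graph satisfies $P_1^{\text{a-inj}}$, has an error (E3), and maps onto the error-free graph $G_1$. So $Q^{\text{a-inj}}$ is not closed under homomorphisms.

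**Atom-injective into query-injective.** Take $Q=P_1\lor F_a$. If there is no solution, then $Q^{\text{a-inj}}=F_q^{\text{q-inj}}$. Otherwise, each $G_n$ satisfies $Q^{\text{a-inj}}$ and none of its proper subgraphs does. An expansion of a query-injective translation $U$ would have to map bijectively onto $G_n$. This is impossible for $n>|U|$, since $G_n$ has at least $n$ nodes of out-degree 2.

**Query-injective into atom-injective.** Take $Q=P_2\lor F_q$. If there is no solution, the two cycles of any match of $P_2$ in an error-free graph are disjoint. Hence $Q^{\text{q-inj}}=(P_2\lor F_a)^{\text{a-inj}}$.

Otherwise, the disjoint union of the two cycles of $G_1$ satisfies $Q^{\text{q-inj}}$, whereas $G_1$ does not. The natural map from this union to $G_1$ is injective on each connected component, so it preserves every UCRPQ under atom-injective semantics. No translation exists. ∎

## 7 Discussion and Outlook

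We have determined which of the six translation problems for UCRPQs are decidable. The second reduction in Theorem 6.2 has a further consequence: it is undecidable whether a UCRPQ under atom-injective semantics is equivalent to a finite union of conjunctive queries with inequalities. This is a version, for unions, of the boundedness problem raised in [8].

Several quantitative questions remain. Proposition 6.1 gives decidability without a tight complexity bound. The translations of Section 4 come from Ramsey arguments, and we do not know their optimal size. Our undecidability proofs use unions in the input, so the corresponding problems for a single input CRPQ are open.

One can also ask about two-way navigation, and about semantics that forbid repeated edges. Theorem 5.1 suggests a specific question for the latter. Are the standard RPQs with a query-edge-injective translation exactly those in the tractable class for trails of Martens, Niewerth and Popp [10]?
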